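# Optimal Smoothing Schedules for Power Homotopy: Tight Surrogate-Oracle Bounds for Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Power homotopy (GS-PowerHP) maximizes $f:\mathbb R^d\to\mathbb R$ by ascending the surrogate $F_{N,\sigma}(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\sigma^2I_d)}[e^{Nf(x)}]$ while the radius $\sigma$ decays. Its global guarantee requires an unspecified, sufficiently large power $N$. We determine how large $N$ must be and how much the decay saves. The objective is $L$-Lipschitz, with a maximizer within distance $R$ of the starting point. An algorithm may make up to $e^d$ queries to $\log F_{N,\sigma}$ and its scaled gradient, each answered with Gaussian noise of size $e^{-d}$.

In this model we find the minimax error of every prescribed schedule, up to absolute constants. With $T\le e^d$ prescribed radii and small $\varepsilon/(LR)$, the least power that permits expected error $\varepsilon$ is
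$$\Theta\Big(\frac d\varepsilon\,T\big((LR/\varepsilon)^{2/T}-1\big)\Big).$$
Thus a fixed radius needs power of order $dL^2R^2/\varepsilon^3$, whereas $\log(LR/\varepsilon)$ radii need only $(d/\varepsilon)\log(LR/\varepsilon)$. The geometric schedule attains the bound with one perturbed gradient step per radius. At a single power and for $LR/\varepsilon\le e^d$, choosing the radii adaptively can at best halve their number, up to a constant factor in $N$.

## 1 Introduction

Smoothing methods replace a non-convex objective by a local average. GS-PowerOpt [2] exponentiates before averaging, and ascends
$$F_{N,\sigma}(\mu)=\mathbb E\big[e^{Nf(\mu+\sigma Z)}\big],\qquad Z\sim\mathcal N(0,I_d).$$
Xu [1] points out that a large $\sigma$ helps exploration and a small one helps refinement. He proposes GS-PowerHP, which takes one gradient step at each radius $\sigma_t=\sigma_0\beta^t+b$.

The theory in [1] leaves the worst-case benefit of this schedule open. Its iteration bound has the same order as that of GS-PowerOpt at the fixed radius $b$. Its global statement [1, Theorem 3] holds at every fixed radius, once $N$ exceeds a threshold that depends on $f$. We therefore ask: *given a power and a schedule, how well can any algorithm maximize $f$ from the corresponding surrogates?*

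To isolate the roles of $N$ and $\sigma$, we give the algorithm almost exact surrogate values and gradients (Assumption 2). This idealizes the limit of many samples per iteration. Our upper bounds count these queries, not evaluations of $f$.

**Contributions.** We prove three results for Lipschitz objectives in this model.

1. Let $R/\sqrt d=\sigma_0>\sigma_1>\dots>\sigma_T>0$ be prescribed, with $T\le e^d$. Up to absolute constants, the minimax error is
$$\mathcal E:=\min_{0\le m\le T}\Big\{\frac dN\sum_{t=1}^m\Big(\frac{\sigma_{t-1}^2}{\sigma_t^2}-1\Big)+L\sqrt d\,\sigma_m\Big\}\tag{1}$$
(Theorem 1). The lower bound permits all powers up to $N$. It follows that geometric decay is optimal up to constants (Corollary 1).
2. A perturbed single-loop method attains (1). It needs no unique maximizer, no gap between local maxima, and no assumption of bounded iterates (Theorem 2).
3. At a single power and for $LR/\varepsilon\le e^d$, we prove a nearly matching lower bound for adaptively chosen radii (Theorem 3). This determines the optimal number of queries up to constants (Corollary 2).

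**Novelty.** Formula (1) makes the exploration–refinement trade-off of [1] a two-sided estimate for each schedule. The upper bound rests on one observation: after a random perturbation, the progress of a gradient step pays for any excess variance carried to the next radius. The lower bound hides a periodic family of peaks in each wide gap of the schedule, in such a way that the losses add.

## 2 Related Works

The closest results are those on power smoothing [1, 2] and its extension to other kernels and transforms [3]. They localize stationary points for a fixed objective and a sufficiently large power. Prog-PowerHP [4] raises the power during the run, which our Theorem 1 allows. Yi et al. [5] study a coverage–optimality trade-off for the same type of surrogate under additional structural conditions. Classical homotopy, without the power, is analyzed in [6, 7], and [7] uses its link with the heat equation. We know of no earlier matching bounds that relate the power to the schedule.

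The vector $\nabla\log F_{N,\sigma}$ is the score of a smoothed Gibbs density. Gibbs samples are known to have error $\widetilde O(d/N)$ under standard conditions [8], and diffusion samplers use $\widetilde O(d)$ score queries [9]. Xun and Price [10] prove that sampling from $L^p$-accurate scores with polynomially many queries needs $\widetilde\Omega(\sqrt d)$ noise levels; see [11, 12] for later bounds. Our lower bounds share their mechanism: a large radius averages hidden points out, and a small one misses them. Their oracle may be wrong where the density is small. Ours is exponentially accurate everywhere, and our task is optimization. The width of the informative range of radii is then governed by $N$.

Our update is a mean-shift step. Annealed mean shift appears in [13], and alternating noising and denoising is familiar from generative modeling [14]. We also use Gaussian integration by parts, the hidden-peak argument [15], Siegel's mean value theorem [16], and the Fourier argument behind the smoothing parameter of a lattice [17].

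## 3 Analysis on the Role of the Schedule

### 3.1 Assumptions

Throughout, $c$, $C$ and $\Lambda_0$ are positive absolute constants, and $\sigma_0:=R/\sqrt d$.

**Assumption 1.** The objective $f$ is $L$-Lipschitz, tends to $-\infty$ at infinity, and has a unique maximizer $x^*$, with $\|x^*\|\le R$.

These are Assumptions 1 and 2 of [1], together with a bound on the distance from the starting point $0$.

**Assumption 2.** An algorithm may be randomized. It makes at most $e^d$ adaptive queries $(\mu,\sigma,N')$ and outputs a point $\hat x$. Each query returns
$$\big(\log F_{N',\sigma}(\mu),\ \sigma\nabla\log F_{N',\sigma}(\mu)\big)+e^{-d}\xi,$$
with a fresh $\xi\sim\mathcal N(0,I_{d+1})$. At $\sigma=0$ the noiseless part is $(N'f(\mu),0)$.

The *error* of an algorithm is the supremum of $f(x^*)-\mathbb Ef(\hat x)$ over all $f$ satisfying Assumption 1.

### 3.2 The Trade-off in Closed Form

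**Theorem 1.** *Let $N>0$, $0\le T\le e^d$ and $\sigma_0>\sigma_1>\dots>\sigma_T>0$. Under Assumptions 1 and 2, consider algorithms with powers in $(0,N]$ and radii in $\{0,\sigma_1,\dots,\sigma_T\}\cup[\sigma_0,\infty)$.*

1. *Every such algorithm has error at least $c\,\mathcal E$, where $\mathcal E$ is given by (1).*
2. *One of them has error at most $4\mathcal E$ and makes at most $T$ queries, all at power $N$.*

For given endpoints and a given number of steps, the sum in (1) is smallest when all ratios are equal. Define
$$\Lambda:=\frac{LR}{\varepsilon},\qquad \psi_T(\Lambda):=T\big(\Lambda^{2/T}-1\big).$$

**Corollary 1 (Optimal Power).** *Let $\Lambda\ge\Lambda_0$ and $1\le T\le e^d$. In the setting of Theorem 1, error at most $\varepsilon$ requires $N\ge c\frac d\varepsilon\psi_T(\Lambda)$, whatever the $T$ radii are. Conversely, $N\ge C\frac d\varepsilon\psi_T(\Lambda)$ suffices for $\sigma_t=\sigma_0\beta^t$ with $\beta=(8\Lambda)^{-1/T}$.*

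| Number of radii | Order of the necessary and sufficient power |
|---|---|
| $1$, as in GS-PowerOpt | $dL^2R^2/\varepsilon^3$ |
| $2$ | $dLR/\varepsilon^2$ |
| between $\log\Lambda$ and $e^d$ | $(d/\varepsilon)\log(LR/\varepsilon)$ |

**Remark 1.** There is no conflict with [1, Theorem 3], which fixes $f$ and then increases $N$. Our hard objectives depend on $N$ and have many nearly optimal peaks.

**Remark 2.** The case $T=0$ shows that $e^d$ noisy evaluations of $f$ leave an error of order $LR$. Surrogate queries are therefore expensive to simulate in the worst case. The lower bounds hold even when this cost is waived.

## 4 The Proposed Method

The gradient estimator of [1] has mean $\sigma^2\nabla F_{N,\sigma}$. We take this step with learning rate $1/F_{N,\sigma}$, starting from a perturbed point. Put
$$\kappa_t:=\frac{\sigma_{t-1}^2}{\sigma_t^2}-1,\qquad S_m:=\sum_{t=1}^m\kappa_t.$$

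**Algorithm 1 (Perturbed power homotopy).** The input is $N$ and $\sigma_0>\sigma_1>\dots>\sigma_m>0$. Set $\mu_0=0$, $h_t=\kappa_{t+1}$ for $t<m$, and $h_m=NL\sigma_m/\sqrt d$. For $t=1,\dots,m$, compute
$$y_t=\mu_{t-1}+\sqrt{h_t}\,\sigma_tZ_t,\qquad
\mu_t=y_t+\sigma_t\big(\sigma_t\nabla\log F_{N,\sigma_t}(y_t)+\eta\,\xi_t\big).$$
Return $\mu_m$.

The $Z_t$ and $\xi_t$ are independent standard Gaussian vectors. The term $\eta\xi_t$ is the oracle noise, so $\eta=e^{-d}$ under Assumption 2.

**Theorem 2.** *Let $f$ be any $L$-Lipschitz function, let $x^*$ be any point with $\|x^*\|\le R$, and let $0\le\eta\le m^{-1/2}$. Algorithm 1 satisfies*
$$f(x^*)-\mathbb Ef(\mu_m)\le\frac dN(1+2S_m)+4L\sqrt d\,\sigma_m.$$

The classical double loop obeys a bound of the same form without perturbations.

**Proposition 1.** *Take $f$, $x^*$ and the radii as in Theorem 2, and let $\mu_0=0$. Suppose each $\mu_t$ is a local maximizer of $F_{N,\sigma_t}$ with $F_{N,\sigma_t}(\mu_t)\ge F_{N,\sigma_t}(\mu_{t-1})$. Then*
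$$f(x^*)-f(\mu_m)\le\frac d{2N}(1+S_m)+2L\sqrt d\,\sigma_m.$$

## 5 Lower-Bound Analysis

The lower bounds come from two obstructions, both under Assumptions 1 and 2. The first applies to all radii, and the second exploits gaps between them. All proofs are in the appendix.

### 5.1 A Single Hidden Peak

**Proposition 2.** *Suppose $0<u\le e^{-40}$ and $NLRu\le d\log(1/u)$. Every algorithm with powers in $(0,N]$ and arbitrary radii has error at least $LRu/4$.*

### 5.2 A Tower of Periodic Peaks

Fix $\delta:=e^{-20d}$ and $\theta:=e^{-45}$. Choose a lattice $\mathcal L\subset\mathbb R^d$ of covolume $\delta$ whose dual satisfies
$$\sum_{w\in\mathcal L^*\setminus\{0\}}e^{-\pi\|w\|^2}\le\delta.\tag{2}$$
Such a lattice exists. For $d\ge2$ and continuous integrable $\phi\ge0$, Siegel's theorem [16] says that the Haar average of $\sum_{w\ne0}\phi(w)$ over lattices of covolume $V$ equals $V^{-1}\int\phi$. Apply this to the dual, with $V=1/\delta$. For $d=1$, take $\mathcal L=\delta\mathbb Z$.

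A *level* has a spacing $D>0$, a height $a\ge100d$ and a shift $v$. Its width $s$ and weight $g$ are
$$s:=\theta D\sqrt{d/a},\qquad g(x):=1+e^a\sum_{z\in v+D\mathcal L}e^{-\|x-z\|^2/(2s^2)}.$$
A point is *far* from the level if its distance to $v+D\mathcal L$ is at least $20\sqrt a\,s$, and *near* otherwise.

A *tower* is a list of levels $j=1,\dots,J$ with
$$D_1\le\sigma_0/2,\qquad D_{j+1}\le s_j/4,\qquad D_j/D_{j+1}\in\mathbb N.\tag{3}$$
Its objective is $f_0:=N^{-1}\sum_j\log g_j$.

Radii above $D$ average a level out, and radii below $s$ do not reach its peaks from a far point. A gap of ratio $r$ in the schedule can thus hide a height of order $dr^2$. This is the source of the sum in (1).

### 5.3 Adaptively Chosen Radii

An adaptive algorithm has no gaps fixed in advance. We confront it with more levels than it has radii.

**Theorem 3.** *Let $\Lambda_0\le\Lambda\le e^d$ and $T\ge1$. Suppose an algorithm queries only at power $N$, and on every run uses at most $T$ distinct radii in $(0,\sigma_0)$, chosen adaptively. If its error is at most $\varepsilon$, then*
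$$N\ge c\,\frac d\varepsilon\max\big\{\Lambda^{2/T},\ \psi_{2T}(\Lambda)\big\}.$$

The first term shows that adaptivity does not improve the exponent $2/T$. The second shows that $2T$ geometric radii do as well as $T$ adaptive ones, up to a constant factor in $N$.

**Corollary 2 (Iteration Complexity).** *Let $\Lambda_0\le\Lambda\le e^d$ and $p:=N\varepsilon/(d\log\Lambda)\ge C$. The least number of queries at power $N$ that permits error at most $\varepsilon$ is $\Theta(\lceil\log\Lambda/\log p\rceil)$.*

## 6 Conclusion

For Lipschitz objectives and almost exact surrogate queries, decaying the radius lowers the required power from order $d/\varepsilon^3$ to order $(d/\varepsilon)\log(1/\varepsilon)$, with $L$ and $R$ fixed. Geometric decay is optimal up to constants among prescribed schedules. We have not optimized the constants, and those in the lower bounds are very small. The lower bounds concern isotropic Gaussian smoothing and use the oracle noise $e^{-d}$. They do not address anisotropic kernels or infinite-precision answers.

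## Appendix: Proof Details

### A.1 Upper Bounds

Define
$$\Phi_\sigma(y):=\log\int e^{Nf(x)-\|x-y\|^2/(2\sigma^2)}\,dx=\log F_{N,\sigma}(y)+\tfrac d2\log(2\pi\sigma^2).$$
Let $\nu_{y,\sigma}$ be the probability density proportional to the integrand. Write $M$ for its mean and $V$ for the trace of its covariance. Differentiation gives
$$M=y+\sigma^2\nabla\log F_{N,\sigma}(y),\qquad \operatorname{div}_yM=V/\sigma^2.$$
Since $f$ is Lipschitz, $M-y$ and $V$ are bounded in $y$. This justifies the expectations and the integration by parts below.

Put $\mathcal G(\nu):=N\mathbb E_\nu f-\int\nu\log\nu$. Nonnegativity of $\mathrm{KL}(\nu\|\nu_{y,\sigma})$ gives
$$\Phi_\sigma(y)\ge\mathcal G(\nu)-\frac{\mathbb E_\nu\|x-y\|^2}{2\sigma^2},\quad\text{with equality at }\nu=\nu_{y,\sigma}.\tag{4}$$
For $\nu=\nu_{y,\sigma}$ we have $\log F_{N,\sigma}(y)=N\mathbb E_\nu f-\mathrm{KL}(\nu\|\mathcal N(y,\sigma^2I_d))$. This divergence is at least $\|M-y\|^2/(2\sigma^2)$, and $\mathbb E_\nu f\le f(M)+L\sqrt V$. Hence
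$$Nf(M)\ge\Phi_\sigma(y)-\tfrac d2\log(2\pi\sigma^2)+\frac{\|M-y\|^2}{2\sigma^2}-NL\sqrt V.\tag{5}$$
Finally, let $B:=L\sqrt d\,\sigma_m$ and $\nu_0:=\mathcal N(x^*,\sigma_m^2I_d)$. Then
$$\mathcal G(\nu_0)\ge Nf(x^*)-NB+\tfrac d2\log(2\pi\sigma_m^2)+\tfrac d2,\qquad \frac{\mathbb E_{\nu_0}\|x\|^2}{\sigma_1^2}\le d(2+\kappa_1).\tag{6}$$

**Proof of Theorem 2.** Let $\nu_t=\nu_{y_t,\sigma_t}$, with mean $M_t$ and total variance $V_t$. Define
$$p_t:=\frac{\mathbb EV_t}{\sigma_t^2},\qquad u_t:=\frac{\mathbb E\|M_t-y_t\|^2}{\sigma_t^2},\qquad \Psi_t:=2\mathbb E\Phi_{\sigma_t}(y_t)=2\mathbb E\mathcal G(\nu_t)-p_t-u_t.$$
Gaussian integration by parts in $Z_t$ gives
$$\sqrt{h_t}\,(p_t-d)=\mathbb E\langle Z_t,(M_t-y_t)/\sigma_t\rangle\le\sqrt{du_t}.$$
Therefore
$$h_tp_t\le h_td+\sqrt{h_tdu_t}\le\tfrac54h_td+u_t.\tag{7}$$

For $t\ge2$ we have $y_t=M_{t-1}+\eta\sigma_{t-1}\xi_{t-1}+\sqrt{h_t}\sigma_tZ_t$. Apply (4) with $\nu=\nu_{t-1}$, and then (7) with $h_{t-1}=\kappa_t$:
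$$\begin{aligned}
\Psi_t&\ge2\mathbb E\mathcal G(\nu_{t-1})-(1+\kappa_t)(p_{t-1}+\eta^2d)-h_td\\
&\ge\Psi_{t-1}-\tfrac54\kappa_td-(1+\kappa_t)\eta^2d-h_td.
\end{aligned}$$
Similarly, (4) and (6) give $\Psi_1\ge2\mathcal G(\nu_0)-d(2+\kappa_1+h_1)$. Summing, and using $\eta^2m\le1$ and $h_md=NB$, we obtain
$$\Psi_m\ge2\mathcal G(\nu_0)-3d-\tfrac{13}4dS_m-NB.$$
A last use of (7) gives
$$NL\,\mathbb E\sqrt{V_m}\le h_m\sqrt{dp_m}\le\tfrac12h_m(d+p_m)\le\tfrac98NB+\tfrac12u_m.$$
Insert these two bounds and (6) into the expectation of (5). The terms in $u_m$ cancel, leaving
$$N\,\mathbb Ef(M_m)\ge Nf(x^*)-d-\tfrac{13}8dS_m-\tfrac{21}8NB.$$
Since $\mathbb Ef(\mu_m)\ge\mathbb Ef(M_m)-\eta B$, the theorem follows. ∎

**Proof of Proposition 1.** At the local maximizer $\mu_t$, the gradient of $\log F_{N,\sigma_t}$ vanishes and its Laplacian is nonpositive. Thus $M=\mu_t$ and $V\le d\sigma_t^2$. By (4), for $t\ge2$,
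$$\Phi_{\sigma_t}(\mu_t)\ge\Phi_{\sigma_t}(\mu_{t-1})\ge\Phi_{\sigma_{t-1}}(\mu_{t-1})-\kappa_td/2.$$
Also $\Phi_{\sigma_1}(\mu_1)\ge\mathcal G(\nu_0)-d(2+\kappa_1)/2$. Sum these inequalities and apply (5) and (6). ∎

**Proof of Theorem 1, part 2.** Let $m$ attain the minimum in (1). If $\sigma_m>\sigma_0/2$, return $0$; the error is at most $LR\le2\mathcal E$. Otherwise $S_m\ge2\log(\sigma_0/\sigma_m)>1$, and Theorem 2 bounds the error by $4\mathcal E$. ∎

### A.2 Three General Lemmas

For a bounded positive weight $W$ and a query $(\mu,\sigma)$, put $X=\mu+\sigma Z$ and
$$\mathbb E_W[\,\cdot\,]:=\frac{\mathbb E[\,\cdot\;W(X)]}{\mathbb EW(X)},\qquad \mathcal R_W:=\big(\log\mathbb EW(X),\ \mathbb E_WZ\big).$$
The noiseless answer of the oracle is $\mathcal R_W$ with $W=e^{N'f}$.

**Lemma 1.** *If $G\ge1$ is bounded, then*
$$\|\mathcal R_{WG}-\mathcal R_W\|^2\le\mathbb E_W[(G(X)-1)^2]\,\big(1+\mathbb E_W\|Z\|^2\big).$$
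*If $1\le W\le e^A$, then $\mathbb E_W\|Z\|^2\le4A+2d$.*

*Proof.* The difference equals $(\log\mathbb E_WG,\ \mathrm{Cov}_W(G-1,Z)/\mathbb E_WG)$. Use $\log x\le x-1$, $\mathbb E_WG\ge1$ and Cauchy–Schwarz. For the second claim, Jensen's inequality gives $\exp(\mathbb E_W\|Z\|^2/4)\le\mathbb E_We^{\|Z\|^2/4}\le e^A2^{d/2}$. ∎

**Lemma 2.** *Let $f_0$ be bounded and $(L/2)$-Lipschitz, with a global maximizer $x^*$ of norm at most $R$. The error of any algorithm is at least its expected suboptimality on $f_0$.*

*Proof.* For $0<\lambda\le L/2$, the function $f_\lambda(x)=f_0(x)-\lambda\|x-x^*\|$ satisfies Assumption 1. Moreover,
$$f_\lambda(x^*)-f_\lambda(x)\ge f_0(x^*)-f_0(x)\ge0.$$
As $\lambda\to0$, each noiseless answer converges to that of $f_0$, by dominated convergence. Given the algorithm's internal randomness, the density of the answer sequence is a product of Gaussian densities, so it converges pointwise. Apply Fatou's lemma. ∎

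**Lemma 3.** *Let the objective depend on a random parameter $v$. Suppose each permitted query has a reference answer, not depending on $v$, which is within $e^{-8d}$ of the noiseless answer with probability at least $1-e^{-8d}$. Then the algorithm's output can be coupled to an output independent of $v$, so that the two differ with probability at most $2e^{-6d}$.*

*Proof.* Run a second copy of the algorithm, with the same internal randomness, on the reference answers plus noise. This run is independent of $v$. While the runs agree, couple their next answers maximally, conditionally on $v$ and the past.

Gaussians with covariance $e^{-2d}I$ and means at distance $\zeta$ have total variation distance at most $e^d\zeta$. The reference queries are independent of $v$, so the first disagreement occurs at a given step with probability at most $e^{-8d}+e^{-7d}$. Sum over at most $e^d$ steps. ∎

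**Proof of Proposition 2.** Let $v$ be uniform in the ball of radius $R$ about $0$, and let $f_0(x)=\frac L2(uR-\|x-v\|)_+$. For $N'\le N$, the weight $W=e^{N'f_0}$ satisfies
$$0\le W(x)-1\le u^{-d/2}\,\mathbf 1\{\|x-v\|<uR\}.$$
Since $\|\mathcal R_W\|\le\mathbb E[(W(X)-1)(1+\|Z\|)]$, every fixed query has
$$\mathbb E_v\|\mathcal R_W\|\le u^{d/2}(1+\sqrt d)\le e^{-16d}.$$
By Markov's inequality, Lemma 3 applies with reference answer $0$. Hence $\|\hat x-v\|<uR$ with probability at most $u^d+2e^{-6d}\le1/2$. Otherwise the suboptimality is $LRu/2$. Apply Lemma 2 for each $v$ and average. ∎

### A.3 Properties of Levels

Write $\Theta_\tau(x):=\sum_{z\in v+D\mathcal L}e^{-\|x-z\|^2/(2\tau^2)}$, and let $\Delta(x)$ be the distance from $x$ to $v+D\mathcal L$.

**Lemma 4.** *(a) Let $P>0$ be continuous and $D\mathcal L$-periodic, with mean $\bar P$. For every $\mu$ and every $\tau\ge D$,*
$$|\mathbb EP(\mu+\tau Z)-\bar P|\le\delta\bar P,\qquad\|\mathbb E[ZP(\mu+\tau Z)]\|\le\delta\bar P.$$
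*(b) We have $\Theta_\tau\le e^{22d}$ for $\tau\le D$, and $\Delta\le2\sqrt d\,D$ everywhere.*

*Proof.* (a) Every Fourier coefficient of $P$ has modulus at most $\bar P$. For $w\in\mathcal L^*$, put $y=\pi\tau\|w\|/D$. The two expectations multiply the coefficient at frequency $w/D$ by factors of norm $e^{-2y^2}$ and $2ye^{-2y^2}$. Both are at most $e^{-y^2}\le e^{-\pi\|w\|^2}$. Sum over $w\ne0$ using (2).

(b) By Poisson summation and (2), for $\tau\ge D$ the ratio of $\Theta_\tau$ to $(2\pi\tau^2/D^2)^{d/2}/\delta$ lies in $[1-\delta,1+\delta]$. Thus $\Theta_D\le e^{22d}$, and $\Theta_\tau$ increases with $\tau$. Termwise comparison gives
$$\Theta_\tau\le e^{-\Delta^2/(4\tau^2)}\,\Theta_{\sqrt2\tau}.\tag{8}$$
At $\tau=D$ this yields $e^{\Delta^2/(4D^2)}\le2^{d/2}\frac{1+\delta}{1-\delta}\le e^d$. ∎

**Lemma 5.** *Every level has the following properties.*

*(a) $a-\Delta^2/(2s^2)\le\log g\le a+23d$.*

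*(b) $\log g$ is Lipschitz with constant $5\sqrt a/s=5a/(\theta\sqrt d\,D)$.*

*(c) If $\mu$ is far, then $g(x)-1\le e^{-2a}e^{\|x-\mu\|^2/(25s^2)}$ for all $x$. In particular, $\log g(\mu)\le1$.*

*(d) If $v$ is uniform modulo $D\mathcal L$, a fixed point is near with probability at most $\delta$.*

*Proof.* (a) Keep only the nearest lattice point for the lower bound. Use Lemma 4(b) for the upper bound.

(b) With $u_z=\|x-z\|/s$, we have $\|\nabla g\|\le(e^a/s)\sum_zu_ze^{-u_z^2/2}$. Terms with $u_z\le4\sqrt a$ contribute at most $4\sqrt a\,g/s$. For the others, $u_ze^{-u_z^2/2}\le2e^{-2a}e^{-u_z^2/4}$, so they contribute at most $2e^{-a}\Theta_{\sqrt2s}/s\le2/s$. Divide by $g\ge1$.

(c) By (8) and Lemma 4(b), $g(x)-1\le\exp(2a-\Delta(x)^2/(4s^2))$. If $\|x-\mu\|\le10\sqrt a\,s$, then $\Delta(x)\ge10\sqrt a\,s$ and this is at most $e^{-23a}$. Otherwise it is at most $e^{2a}\le e^{-2a}e^{\|x-\mu\|^2/(25s^2)}$.

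(d) A ball of radius $20\theta\sqrt d\,D$ has volume at most $(20\theta\sqrt{2\pi e}\,D)^d\le\delta^2D^d$. A fundamental cell has volume $\delta D^d$. ∎

By (3), the objective $f_0$ of a tower is $D_1\mathcal L$-periodic. It therefore has a maximizer of norm at most $2\sqrt d\,D_1\le R$. Both $D_j$ and $s_j$ decrease by a factor of at least $4$ per level, so
$$\mathrm{Lip}(f_0)\le\frac{10\max_ja_j}{N\theta\sqrt d\,D_J}.\tag{9}$$
Lemma 2 applies whenever the right side is at most $L/2$.

### A.4 Proof of Theorem 1, Part 1

Put $\omega:=\mathcal E/(LR)\le1$, $q:=N\mathcal E/d$ and $r_t:=\sigma_{t-1}/\sigma_t$. Set $\sigma_{T+1}=0$ and $r_{T+1}=\infty$. Let $m\in\{1,\dots,T+1\}$ be the first index with $L\sqrt d\,\sigma_m\le\mathcal E/2$. By (1) and the choice of $m$,
$$\sum_{t\le m}(r_t^2-1)\ge q/2,\qquad\sigma_{m-1}>\omega\sigma_0/2.\tag{10}$$
Let $\rho:=80/\theta$. Call an index $t\le m$ *wide* if $r_t>\rho$, and *narrow* otherwise.

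**Case 1: $q\le\rho^2$, or the narrow indices contribute at least $q/4$ to the sum in (10).** For narrow $t$ we have $r_t^2-1\le2\rho^2\log r_t$. Also,
$$\sum_{t\text{ narrow}}\log r_t\le\log(\rho\sigma_0/\sigma_{m-1})\le\log(2\rho/\omega).$$
Either alternative thus gives $q\le8\rho^2\log(2\rho/\omega)$. For $u:=\omega/(8\rho^2)\le e^{-40}$ we get $NLRu/d=q/(8\rho^2)\le\log(1/u)$. By Proposition 2, the error is at least $\mathcal E/(32\rho^2)$.

**Case 2: otherwise.** Now $q>\rho^2$ and $\sum_{t\text{ wide}}r_t^2\ge q/4$.

*Step 1: the tower.* Let $c_0:=\theta^2/64$. For each wide $t$, create a level with
$$D\in(\sigma_{t-1}/8,\ \sigma_{t-1}/4]\ \text{ of the form }2^{-i}\sigma_0,\qquad a=c_0d\min\{r_t^2,q\}.$$
Then $a\ge c_0\rho^2d=100d$ and $s\ge\sigma_t$. In order of increasing $t$, these $J\le2e^d$ levels satisfy (3), and no permitted radius lies in any interval $(s_j,D_j)$. Furthermore,
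$$\sum_ja_j\ge\frac{c_0N\mathcal E}4,\qquad\max_ja_j\le c_0N\mathcal E,\qquad\sqrt d\,D_J\ge\frac{\mathcal E}{16L}.$$
By (9), $\mathrm{Lip}(f_0)\le160c_0L/\theta\le L/2$.

Give all levels the same shift $v$, uniform modulo $D_1\mathcal L$. It is then uniform modulo each $D_j\mathcal L$.

*Step 2: the answers hide $v$.* Fix a permitted query $(\mu,\sigma,N')$. There is a $k\in\{0,\dots,J\}$ such that $\sigma\le s_j$ for $j\le k$ and $\sigma\ge D_j$ for $j>k$. Write $e^{N'f_0}=GP$, where
$$G=\prod_{j\le k}g_j^{N'/N},\qquad P=\prod_{j>k}g_j^{N'/N}.$$
Either $P=1$, or $P$ is $D_{k+1}\mathcal L$-periodic. Its mean $\bar P$ does not depend on $v$, because changing $v$ only translates $P$. Lemma 4(a) gives
$$\|\mathcal R_P-(\log\bar P,0)\|\le4\delta,\qquad
\mathbb E_Pe^{\|Z\|^2/4}=2^{d/2}\,\frac{\mathbb EP(\mu+\sqrt2\sigma Z)}{\mathbb EP(\mu+\sigma Z)}\le e^d.$$
In particular, $\mathbb E_P\|Z\|^2\le4d$.

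With probability at least $1-J\delta$, the point $\mu$ is far from every level. Note that $\sum_{j\le k}\sigma^2/(25s_j^2)\le1/16$. On this event, Lemma 5(c) and $N'\le N$ give
$$0\le G(X)-1\le\Big(\prod_{j\le k}(1+e^{-2a_j})-1\Big)e^{\|Z\|^2/16}\le e^{-190d}e^{\|Z\|^2/16}.$$
Lemma 1 then yields $\|\mathcal R_{GP}-\mathcal R_P\|\le\delta$. Both $5\delta$ and $J\delta$ are at most $e^{-8d}$, so Lemma 3 applies with reference answer $(\log\bar P,0)$.

*Step 3: the loss.* By Lemmas 3 and 5(d), the output is far from every level with probability at least $1-J\delta-2e^{-6d}\ge1/2$. In that event $Nf_0(\hat x)\le J\le\frac12\sum_ja_j$, whereas $Nf_0(v)\ge\sum_ja_j$. By Lemma 2, the error is at least
$$\frac1{4N}\sum_ja_j\ge\frac{c_0\mathcal E}{16}.\qquad∎$$

### A.5 Proof of Corollary 1

We have $\psi_T(\Lambda)=2\int_1^\Lambda x^{2/T-1}dx$, which decreases with $T$. For $\Lambda\ge A\ge1$, rescaling $[\Lambda,A\Lambda]$ to $[\Lambda/A,\Lambda]$ gives
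$$\psi_T(A\Lambda)\le(1+A^2)\psi_T(\Lambda).\tag{11}$$

The stated geometric schedule has $S_T=\psi_T(8\Lambda)>1$ and $L\sqrt d\,\sigma_T=\varepsilon/8$. Theorem 2 bounds its error by $3d\psi_T(8\Lambda)/N+\varepsilon/2$. With (11), this proves sufficiency.

Conversely, error at most $\varepsilon$ forces $\mathcal E\le\varepsilon/c$, where $c\le1$ is the constant of Theorem 1. A minimizing index $m$ in (1) then has $\sigma_0/\sigma_m\ge c\Lambda>1$. By the AM–GM inequality, $S_m\ge\psi_m(c\Lambda)\ge\psi_T(c\Lambda)$. Hence $N\ge c\frac d\varepsilon\psi_T(c\Lambda)$, and (11) finishes the proof when $\Lambda_0\ge c^{-2}$. ∎

### A.6 Proof of Theorem 3

Take $\Lambda_0\ge e^{43}$, so that $d\ge43$, and put $q:=N\varepsilon/d$. The conclusion of Proposition 2 fails for $u=8/\Lambda$, so $8q>\log(\Lambda/8)$. Hence
$$q\ge\tfrac1{16}\log\Lambda.\tag{12}$$
If $T\ge\log\Lambda$, then $\Lambda^{2/T}\le e^2$ and $\psi_{2T}(\Lambda)\le4\log\Lambda$, and (12) suffices.

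Assume $T<\log\Lambda$. Let $k\in\{1,T+1\}$ and $J:=T+k\le3\log\Lambda\le3d$. We show that
$$q>c_1k\Lambda^{2/(J-1)}\tag{13}$$
for an absolute constant $c_1$. The two choices of $k$ give the two terms of the theorem. Suppose (13) fails.

*Step 1: the tower.* Put $C_1:=4800$ and
$$a:=C_1qd/k,\qquad n:=\big\lceil4\theta^{-1}\sqrt{a/d}\,\big\rceil,\qquad D_j:=\tfrac12\sigma_0n^{1-j}\quad(1\le j\le J).$$
By (12), $ka\ge100dJ$, so $a\ge100d$. The levels with these spacings and common height $a$ satisfy (3). Give them independent shifts $v_j$, uniform modulo $D_j\mathcal L$.

Define $c_1$ by requiring $c_2:=5\theta^{-1}\sqrt{C_1c_1}$ to equal $\theta/(40C_1)$. The failure of (13) gives $n\le c_2\Lambda^{1/(J-1)}$, and so $n^{J-1}\le c_2\Lambda$. By (9),
$$\mathrm{Lip}(f_0)\le\frac{20a\,n^{J-1}}{N\theta R}\le\frac{20C_1c_2}{\theta}L=\frac L2.$$
Also $a\le dn^2\le de^{2d}$. Any product $W$ of distinct $g_j$ satisfies $1\le W\le e^{2Ja}$, so Lemma 1 gives
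$$\mathbb E_W\|Z\|^2\le8Ja+2d\le e^{4d}.\tag{14}$$

The windows $I_j:=(s_j,2D_j)$ are disjoint subsets of $(0,\sigma_0)$. Fix $j$ and condition on all shifts except $v_j$. Write $U_j=\prod_{i<j}g_i$ and $P=\prod_{i>j}g_i$. The next two steps show that radii outside $I_j$ hide $v_j$.

*Step 2: radii $\sigma\le s_j$.* The reference answer is $\mathcal R_{U_jP}$. With probability at least $1-\delta$, the point $\mu$ is far from level $j$. Then Lemma 5(c) gives
$$\mathbb E_{U_jP}(g_j(X)-1)^2\le e^{-4a}\,\mathbb E_{U_jP}\,e^{\|X-\mu\|^2/(8s_j^2)}.$$
The last expectation equals $1$ at $\sigma=0$. Increasing a positive $\sigma$ reweights the law of $X$ by an increasing function of $\|X-\mu\|$, which cannot decrease this expectation. So it suffices to bound it at $\sigma=s_j$.

By Lemma 5(b), $\log U_j$ has Lipschitz constant at most $10\sqrt a/(ns_j)\le\sqrt d/s_j$. At $\sigma=s_j$ this gives
$$|\log U_j(X)-\log U_j(\mu)|\le\sqrt d\,\|Z\|\le2d+\|Z\|^2/8.$$
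The expectation is therefore at most
$$e^{4d}\,\frac{\mathbb E[e^{\|Z\|^2/4}P(X)]}{\mathbb E[e^{-\|Z\|^2/8}P(X)]}\le e^{4d}\,\frac{2^{d/2}(1+\delta)}{(4/5)^{d/2}(1-\delta)}\le e^{5d}.$$
Here we used Lemma 4(a) at the radii $\sqrt2s_j$ and $\sqrt{4/5}\,s_j$, both at least $D_{j+1}$; for $j=J$ we simply have $P=1$. Lemma 1 and (14) now put the noiseless answer within $e^{-8d}$ of the reference.

*Step 3: radii $\sigma\ge2D_j$.* We first claim that, for $1\le l\le J$, $\sigma\ge2D_l$ and any positive continuous $D_l\mathcal L$-periodic function $Q$,
$$\|\mathcal R_{U_lQ}-\mathcal R_{U_l\bar Q}\|\le e^{-17d}.\tag{15}$$
Expand the product defining $U_l$. This shows that under $\mathbb E_{U_l}$ the point $X$ is a mixture of isotropic Gaussians, whose standard deviations $\tau$ satisfy
$$\sigma^{-2}\le\tau^{-2}\le\sigma^{-2}+\sum_{i<l}s_i^{-2}\le\big(\tfrac14+\tfrac1{15}\big)D_l^{-2}.$$
Thus $Z=b+(\tau/\sigma)Z'$, where $Z'$ is standard Gaussian and independent of $(b,\tau)$, and $D_l\le\tau\le\sigma$. By Jensen's inequality and (14), $\mathbb E_{U_l}\|b\|\le\mathbb E_{U_l}\|Z\|\le e^{2d}$.

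Put $Y=Q(X)/\bar Q$. Applying Lemma 4(a) to each component of the mixture gives
$$|\mathbb E_{U_l}Y-1|\le\delta,\qquad\|\mathbb E_{U_l}[Z(Y-1)]\|\le\delta(e^{2d}+1).$$
The difference in (15) equals
$$\Big(\log\mathbb E_{U_l}Y,\ \frac{\mathbb E_{U_l}[Z(Y-1)]-\mathbb E_{U_l}Z\cdot\mathbb E_{U_l}[Y-1]}{\mathbb E_{U_l}Y}\Big).$$
Its norm is at most $8\delta e^{2d}\le e^{-17d}$, which proves (15).

Apply (15) with $l=j+1$ and $Q=P$, skipping this if $j=J$. Then apply it with $l=j$ and $Q=\bar Pg_j$. The noiseless answer is thus within $2e^{-17d}$ of $\mathcal R_{U_j\bar P\bar g_j}$, which does not depend on $v_j$.

*Step 4: the loss.* Modify the algorithm to halt with a failure symbol just before it first uses a radius in $I_j$. By Steps 2 and 3, Lemma 3 applies to the modified algorithm. Together with Lemma 5(d), it gives
$$\Pr\big(I_j\text{ is never used and }\hat x\text{ is near level }j\big)\le\delta+2e^{-6d}.$$
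Every run leaves at least $k$ windows unused. By a union bound over $j$, with probability at least $1/2$ the output is far from at least $k$ levels. In that event Lemma 5 gives
$$Nf_0(\hat x)\le Ta+23dJ.$$

For comparison, choose $z_1\in v_1+D_1\mathcal L$, and let $z_{i+1}$ be a point of $v_{i+1}+D_{i+1}\mathcal L$ nearest to $z_i$. By Lemma 4(b) and (3),
$$\|z_J-z_j\|\le\sum_{i>j}2\sqrt d\,D_i\le\sqrt d\,s_j.$$
Lemma 5(a) gives $Nf_0(z_J)\ge J(a-d/2)$. With probability at least $1/2$, the suboptimality is therefore at least
$$\frac{ka-24dJ}N\ge\frac{ka}{2N}=\frac{C_1\varepsilon}2.$$
By Lemma 2 the error exceeds $\varepsilon$. This contradiction proves (13). ∎

### A.7 Proof of Corollary 2

The inequalities $e^{x/2}\le(e^x-1)/x\le e^x$ for $x>0$ give
$$2\Lambda^{1/T}\log\Lambda\le\psi_T(\Lambda)\le2\Lambda^{2/T}\log\Lambda.$$
For $T=\lceil4\log\Lambda/\log p\rceil\le e^d$ we have $\Lambda^{2/T}\le\sqrt p$. By the proof of Corollary 1, Algorithm 1 then succeeds with $T$ queries once $p$ exceeds an absolute constant.

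Conversely, at least one query is needed, by Theorem 1 with $T=0$. An algorithm with $T\ge1$ queries uses at most $T$ radii, so Theorem 3 gives $p\ge c\Lambda^{1/(2T)}$. For $p\ge1/c$, this implies $T\ge\log\Lambda/(4\log p)$. ∎
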